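# How far population structure can improve noise-enhanced cooperation under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assaf, Mobilia and Roberts found that Ornstein–Uhlenbeck noise in the selection strength makes the fixation probability of cooperators in a well-mixed population decay as a power $N^{-\kappa}$ of its size. We ask whether spatial structure can lower this exponent. We keep their population-wide payoffs and let offspring disperse on an undirected isothermal graph, which leaves fixation probabilities unchanged in a static environment. We work in the limit of weak selection and noise, with $\kappa$ and the correlation time fixed, and determine exponents up to errors that vanish in this limit. For $\kappa>1$ we prove that no such graph and no initial arrangement lowers the exponent. This threshold is sharp: for $0<\kappa<1$, nested demes bring the exponent arbitrarily close to $\max(2\sqrt\kappa-1,0)$. For $\kappa<1/4$ they let a fixed initial fraction of cooperators fixate with probability bounded away from zero as $N\to\infty$. On vertex-transitive graphs with a fixed spectral gap, we express the exponent through two coalescence probabilities and show that it is at least $2\kappa-1$ when $\kappa\le1$.

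---

In the prisoner's dilemma, selection removes cooperators even though the population is better off with them. With demographic noise alone, the cooperation fixation probability (CFP) is exponentially small in the population size $N$. Assaf, Mobilia and Roberts [1] showed, by a semiclassical calculation and simulations, that extrinsic noise (EN) in the selection strength replaces this exponential by a power law. The exponent then measures how much a fluctuating environment can do for cooperation.

Their population is well mixed, whereas offspring usually settle near their parents. In a static environment this is irrelevant for a large class of structures, the isothermal graphs, which all have the same fixation probabilities [2,3]. In this work we show that under EN the structure does matter, and that its ability to help changes at a sharp threshold. If the well-mixed exponent exceeds one, no undirected isothermal graph improves it. If it is below one, subdivision improves it, and can even stop the CFP from decaying.

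Consider $N$ sites, each holding a cooperator or a defector, and let $x$ be the fraction of cooperators. As in [1], the benefit and cost satisfy $b>c>0$, and the fitnesses and their average are
$$f_{\mathsf C}=1+s(bx-c),\qquad f_{\mathsf D}=1+sbx,\qquad \bar f=1+s(b-c)x .$$
An individual of fitness $f$ at site $i$ places an offspring at site $j$ at rate $w_{ij}f/\bar f$. By an *isothermal graph* we mean a symmetric, irreducible, nonnegative matrix $w$ with unit row sums. This includes all connected regular graphs and all island and stepping-stone models with symmetric migration. The choice $w_{ij}=1/N$ is the model of [1], with time in generations. The benefit is shared by the whole population, so cooperators gain no payoff by clustering.

The selection strength is $s=s_0+\xi(t)$, clipped to $[-1/(2b),1/(2b)]$ to keep fitnesses positive. Here $\xi$ is an Ornstein–Uhlenbeck process with stationary variance $\sigma^2$ and correlation time $\tau_c$, started at zero or in equilibrium. We write $\phi_{\mathsf C}$ for the CFP from a given arrangement with cooperator fraction $x_0$, and set
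$$\kappa_0=\frac{s_0}{c\sigma^2\tau_c},\qquad \kappa=\kappa_0-\frac{b-c}{c\tau_c},\qquad X=c^2\sigma^2\tau_cN. \tag{1}$$
Reference [1] predicts $\phi_{\mathsf C}\sim X^{-\kappa_0}$ at fixed $x_0$, and $X^{-2\kappa_0}$ as $x_0\to0$. The shift from $\kappa_0$ to $\kappa$ comes from the factor $1/\bar f$, and is about $0.01$ for the parameters of Figs. 1 and 2 there.

**Standing assumptions.** We fix $b$, $c$, $\tau_c$ and $\kappa>0$, and assume $X\ge1$ and $\sigma\le\sigma_0$. Thus $s_0=O(\sigma^2)$, selection is weak, and the EN is short-correlated in the sense of [1]. The constants $\sigma_0>0$ and $K$ may depend on the parameters fixed here or in a theorem. They never depend on $\sigma$, $N$, the initial arrangement, or the choice of graph within the stated class.

**Theorem 1.** *Suppose $\kappa>1$, and fix $1<\theta<\kappa$ and $1<\theta_0<\kappa_0$. On every isothermal graph and from every initial arrangement,*
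$$\phi_{\mathsf C}\le K\,\frac{x_0\,(x_0+X^{-1})^{\theta_0-1}}{[1+X(1-x_0)]^{\theta}}. \tag{2}$$

The bound is of order $X^{-\theta}$ at fixed $x_0$, and $\sigma^2X^{-\theta-\theta_0}$ for a single cooperator. We shall see that the well-mixed population attains both exponents.

To find what structure can achieve, call a graph *homogeneous with gap $\Gamma$* if its weight-preserving symmetries act transitively on the sites and the second largest eigenvalue of $w$ is at most $1-\Gamma$. Such a graph enters the CFP through two numbers. Let ancestral lineages jump from $i$ to $j$ at rate $w_{ij}$ and merge when they meet. Start one at a uniform site and a second at a neighbor chosen according to $w$.

- Let $q$ be the probability that the two are distinct at time $\sqrt N$.
- After an exponential time of mean $\tau_c$, start a third at a $w$-chosen neighbor of the first. Let $qr$ be the probability that all three are distinct a time $\sqrt N$ later.

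Write $t_+=\max(t,0)$ and define
$$a=\frac{\kappa+r-q}{q},\qquad a'=\frac{\kappa_0-r+q}{q},\qquad \Theta=\min(a_+,\,a+a'). \tag{3}$$

**Theorem 2.** *Fix $\Gamma,\delta,\rho>0$. On every homogeneous graph with gap $\Gamma$:*

*(i) From every arrangement with $\rho\le x_0\le1-\rho$,*
$$K^{-1}X^{-\Theta-\delta}\le\phi_{\mathsf C}\le KX^{-\Theta+\delta}. \tag{4}$$
*If also $a\le-\delta$, then $\phi_{\mathsf C}\ge1/K$.*

*(ii) From a single cooperator, (4) holds for $\phi_{\mathsf C}/\sigma^2$ with $a_++a'$ in place of $\Theta$.*

*(iii) $\max(0,\,2q-1-\delta)\le r\le1$.*

In the well-mixed population $q,r\to1$. Its exponents are therefore $\kappa$ and $\kappa+\kappa_0$, and Theorem 1 is sharp. Since $a_++a'\ge(\kappa+\kappa_0)/q$, none of the graphs in Theorem 2 improves the exponent for a single cooperator, whatever the value of $\kappa>0$.

Equation (3) also explains the threshold. The number $a$ is the ratio of drift to diffusion for the logarithm of the number of rare defectors. Clustering shields part of them from competition, which multiplies the drift by $q$ and the diffusion constant by $q^2$. This makes their chance extinction harder. However, defectors crowd together in their good periods and become exposed in bad ones, which lowers the drift by $q(q-r)$. The inequality $r\ge2q-1$ limits this second effect:
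$$a\ge\kappa+(\kappa-1)\frac{1-q}{q}.$$
The first effect therefore wins when $\kappa>1$. For $\kappa\le1$, use this inequality when $q\ge1/2$ and $r\ge0$ when $q\le1/2$. Up to an arbitrarily small error, we obtain
$$\Theta\ge2\kappa-1 \tag{5}$$
on all homogeneous graphs with a fixed gap.

For $\kappa<1$ the second effect can win. Let $M^d$ divide $N$, and split the sites into nested demes of sizes $M,M^2,\dots,M^d$. Let $\Pi_k$ average over demes of size $M^k$, and let $\Pi_{d+1}$ average over all sites. For $\nu>0$ and large $M$, put
$$w=\sum_{k=1}^{d+1}\mu_k\Pi_k,\qquad \mu_{k+1}=\nu M^{-k}\ \ (1\le k\le d),\qquad \mu_1=1-\sum_{k\ge2}\mu_k. \tag{6}$$
We show that, as $N\to\infty$ and then $M\to\infty$,
$$q\to\frac{\nu}{\nu+d},\qquad r\to\frac{\nu(\nu+1)}{(\nu+d)(\nu+d+1)}. \tag{7}$$
With many levels $r$ approaches $q^2$, and the best choice is $q=\sqrt\kappa$.

**Theorem 3.** *Suppose $0<\kappa<1$, and fix $\delta,\rho>0$. There are $d,\nu,M$ such that on the graphs (6), from every arrangement with $\rho\le x_0\le1-\rho$,*
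$$\phi_{\mathsf C}\ge\begin{cases}K^{-1}X^{-(2\sqrt\kappa-1)-\delta},&1/4\le\kappa<1,\\[2pt] K^{-1},&0<\kappa<1/4.\end{cases} \tag{8}$$

For $1/4\le\kappa<1$, this improves the well-mixed exponent by $(1-\sqrt\kappa)^2$. For $0<\kappa<1/4$, both ingredients are needed: the CFP vanishes exponentially with structure alone and algebraically with noise alone, but it stays positive with both. Even the ordinary island model, $d=1$, helps. There (7) gives $a=\kappa+\kappa/\nu-1/(\nu+2)$, whose minimum over $\nu$ is $\kappa-(1-\sqrt\kappa)^2/2$.

The proofs, given in the Supplemental Material, treat the exact jump process. A general graph has no well-defined $q$ or $r$, so for Theorem 1 we establish a version of $r\ge2q-1$ that holds in every configuration.

Since [1], fixation in well-mixed populations has been analyzed for other environments and beyond the diffusion approximation [4–7]. Meyer and Shnerb [6] found a correction of order $1/\tau_c$ of the same kind as in (1). Prodhomme and Strickler [8] proved a power law for the extinction time of an epidemic in a fixed number of large groups. Fluctuating selection has also been studied on the cycle and the complete graph [9] and in spatial scaling limits [10], and clustering is known to weaken fluctuation-mediated coexistence in ecological models [11]. The theory of games on isothermal graphs [12] concerns static environments. To our knowledge, none of these works gives a bound over all graphs under EN, the threshold $\kappa=1$, or the exponent (3).

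Our tools have well-known sources. We use perturbed test functions [13], size-biasing by a tagged individual [14], and voter-model duality [15]. Coalescence probabilities appear as effective coefficients in the theory of voter model perturbations [16]. Nested migration and its level-by-level analysis go back to [17]. The inequality $qr\ge q(2q-1)$ has the form of Goodman's bound on triangle densities [18].

In summary, for weak selection the power law of [1] is optimal among undirected isothermal graphs when $\kappa>1$, and is not optimal when $0<\kappa<1$. We have not found the best exponent for $1/4\le\kappa\le1$. Among homogeneous graphs with a fixed gap, a proof of $r\ge q^2$ would show that nested demes are optimal. We also have not treated directed graphs or locally shared benefits, and our $\sigma_0$ is not explicit.

---

# Supplemental Material

We first summarize the regimes, then prove a comparison lemma and deduce the three theorems.

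## 1. Summary of the parameter regimes

The table gives the decay exponent of the CFP at fixed $x_0$, under the standing assumptions and up to arbitrarily small errors.

| Regime | Lower bound | Attained |
|---|---|---|
| $\kappa>1$ | $\kappa$, on all isothermal graphs | $\kappa$, well mixed |
| $1/2<\kappa\le1$ | $2\kappa-1$, on homogeneous graphs with a fixed gap | $2\sqrt\kappa-1$ |
| $1/4\le\kappa\le1/2$ | only the trivial bound $0$ | $2\sqrt\kappa-1$ |
| $0<\kappa<1/4$ | $0$ | $0$, with $\phi_{\mathsf C}\ge1/K$ |

## 2. Generator and neutral dynamics

Put
$$\tau=\tau_c,\quad z=\xi/\sigma,\quad \varepsilon=c\sigma\tau,\quad \ell=\tau/\varepsilon^2=N/X,\quad \beta=\frac{b-c}{c\tau},\quad \kappa_x=\kappa_0-\beta x.$$
Then $\kappa_x\ge\kappa$, and $N\ge\ell\to\infty$ as $\sigma\to0$. Constants in $O(\cdot)$ obey the same convention as $K$.

Let $A$ be the set of defectors and $\eta$ its indicator. Set
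$$m=|A|,\qquad y=m/N=1-x,\qquad B=Nxy,\qquad W=\sum_{i\in A,\,j\notin A}w_{ij}.$$
For $s=0$, let $L_+$ and $L_-$ generate the flips that add and remove a defector. Each has total rate $W$. The sum $L=L_++L_-$ generates the voter model, with semigroup $P_t$. We have
$$Lm=0,\qquad LB=-2W/N,\qquad W\le\min(m,N-m)\le2B.$$

With $u=cs/\bar f$ we have $f_{\mathsf D}/\bar f=1+xu$ and $f_{\mathsf C}/\bar f=1-yu$. The generator $\mathcal G$ of $(A,z)$ is therefore given by
$$\tau\mathcal G=\Omega+\tau L+\tau u\,(xL-L_-),\qquad \Omega=\partial_z^2-z\partial_z.$$
Clipping gives $|u|\le1$. For every real value of $\tilde s=s_0+\xi$ we also have $u=c\tilde s-c(b-c)x\tilde s^2+O(|\tilde s|^3)$, so
$$\tau u=\varepsilon z+\varepsilon^2\big[\kappa_x-\beta x(z^2-1)\big]+O\big(\varepsilon^3(1+|z|)^3\big). \tag{S1}$$

Call a function $\Phi(A)$ *tame* if it vanishes at both absorbing states and a single flip changes it by $O(1)$. Then $\Phi=O(B)$ and $L_\pm\Phi=O(W)$.

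The operator $P_t$ does not increase the largest change under one flip. Indeed, copies started from $A$ and $A\cup\{i\}$ and driven by the same events differ only on the descendants of $i$, whose mean number is one. In particular, $P_t$ preserves tameness.

Let $Q$ be the matrix with zero diagonal that solves
$$(1+2\tau)Q_{ik}=w_{ik}+\tau(wQ+Qw)_{ik},\qquad i\ne k. \tag{S2}$$
This is the fixed-point equation of a contraction, with factor $2\tau/(1+2\tau)$ in the maximal row-sum norm. The contraction preserves symmetric nonnegative matrices with row sums at most one. Hence $Q$ is unique, has these properties, and inherits all symmetries of $w$. Equation (S2) is also the resolvent equation for two lineages killed on meeting. Thus $Q_{ik}/N$ is the probability that the first two lineages of the main text are unmerged and at $(i,k)$ after the exponential time.

Define
$$v_i=\sum_{j\notin A}w_{ij},\qquad g_i=\sum_{k\notin A}Q_{ik},\qquad \bar Q_i=\sum_kQ_{ik},\qquad U=\sum_{i\in A}g_i.$$
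Write $\Delta=w-I$. For $i\neq k$,
$$L[\eta_i(1-\eta_k)]=(\Delta\eta)_i(1-\eta_k)-\eta_i(\Delta\eta)_k.$$
Summing against $Q_{ik}$ and using (S2) gives the first relation below. The second follows from $Q_{ik}\ge w_{ik}/(1+2\tau)$ for $i\ne k$, and from $\bar Q_i\le1$:
$$\tau LU=U-W,\qquad \frac{W}{1+2\tau}\le U\le\min(m,N-m). \tag{S3}$$
Finally, set
$$\Sigma=-L_-U=\sum_{i\in A}v_i(2g_i-\bar Q_i)\ \ge\ 2\sum_{i\in A}v_ig_i-W. \tag{S4}$$
A flip at $k$ changes $v_i$ by $w_{ik}$ and $g_i$ by $Q_{ik}$. It follows that $W$, $U$, $\Sigma$ and $\sum_{i\in A}g_i^2$ are tame, and so is $B$.

## 3. Comparison with a one-dimensional problem

Regard $m\in[0,N]$ as a real variable. Let $\gamma(m)$ be a Lipschitz function with
$$\gamma=O\big((B+\ell)^{-1}\big),\qquad \gamma'=O\big((B+\ell)^{-2}\big). \tag{S5}$$
Define
$$p(m)=e^{-\int_0^m\gamma},\qquad F(m)=\int_m^Np,\qquad \Xi=\kappa_xW+\Sigma-\gamma W(U+\ell).$$

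**Lemma 1.** *Fix $\delta>0$, let $R$ be tame, and let $\sigma$ be small enough. Start with $m$ defectors.*

- *If $\Xi+LR\ge\delta W$ for all $A$, then $\phi_{\mathsf C}\le2F(m)/F(0)$.*
- *If $\Xi+LR\le-\delta W$ for all $A$, then $\phi_{\mathsf C}\ge F(m)/(2F(0))$.*

*Proof.* We correct $F$ to a super- or submartingale. Every error in its drift must be proportional to $W$, because $W$ can be arbitrarily small.

*Step 1: expansions.* By (S5), $p(m\pm1)=p(m)[1\mp\gamma+O((B+\ell)^{-2})]$. Hence, for tame $\Phi$,
$$L_\pm F=pW\big[\mp1+\gamma/2+O(\varepsilon^4)\big],\qquad L_\pm(p\Phi)=p\big[L_\pm\Phi\mp\gamma W\Phi+O(\varepsilon^2W)\big].$$
Put $\omega=e^{z^2/4}$ and
$$\mathcal T\Phi=xL\Phi-L_-\Phi-\gamma W\Phi=O(W).$$
For smooth $\psi(z)$ we obtain
$$\tau\mathcal GF=-pW\big[\tau u-\varepsilon^2\gamma\ell+O(\varepsilon^3\omega)\big],$$
$$\tau\mathcal G(\psi p\Phi)=p\big[(\Omega\psi)\Phi+\psi\,\tau L\Phi+\psi\,\tau u\,\mathcal T\Phi+O(\varepsilon^2|\psi|W)\big]. \tag{S6}$$

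*Step 2: removing the dependence on $z$.* The function $\mathcal TU=x(U-W)/\tau+\Sigma-\gamma WU$ is tame. Therefore so is
$$H=(2-\tau L)^{-1}(\mathcal TU-\beta xW).$$
Moreover $|H|\le K(1-\tau L)^{-1}W=KU$. Set
$$V=F-p\big[\varepsilon zU+\varepsilon^2(z^2-1)H+\varepsilon^2(R-xU)/\tau\big].$$
Insert (S1) in (S6), using $\Omega z=-z$ and $\Omega(z^2-1)=-2(z^2-1)$. In $-\tau\mathcal GV/p$, the coefficient of $\varepsilon z$ is $W-U+\tau LU=0$. The coefficient of $\varepsilon^2(z^2-1)$ is $\mathcal TU-\beta xW-(2-\tau L)H=0$. Since $L(xU)=xLU+O(W/N)$ and $N\ge\ell$, what remains is
$$\tau\mathcal GV=-p\big[\varepsilon^2(\Xi+LR)+O(\varepsilon^3\omega W)\big]. \tag{S7}$$

*Step 3: large values of the noise.* Let $Y=(\omega-K_1)pU$, with $K_1>0$ to be chosen. We have $\Omega\omega=(1/2-z^2/4)\omega$. By (S3), (S6) and $|u|\le1$, there is a $K_2$ independent of $K_1$ such that
$$\tau\mathcal GY/p+\omega W\le\big[(K_2-z^2/4)\,\omega-K_1\big]U+K_1K_2W.$$
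Choose $K_1=\sup_z(K_2-z^2/4)\,\omega$. Then $\tau\mathcal GY\le p(K-\omega)W$.

Set $V_\pm=V\pm\varepsilon^{5/2}Y$. For small $\varepsilon$, (S7) now gives $\mathcal GV_+\le0$ under the first hypothesis, and $\mathcal GV_-\ge0$ under the second.

*Step 4: stopping.* By (S5), $p$ varies by a bounded factor on $[m,m+B/2]$, so $pB\le KF$. Also
$$|V-F|\le Kp\big[\varepsilon(1+z^2)U+\varepsilon^2B\big],$$
and $K\varepsilon(1+z^2)\le\varepsilon^{1/2}+\varepsilon^{5/2}\omega$ for all $z$ once $\varepsilon$ is small. Hence $V_+\ge0$ and $V_-\le2F(0)$. In the respective cases, $V_+$ and $2F(0)-V_-$ are thus nonnegative local supermartingales.

Absorption is certain, since the graph is connected and the ratios $f/\bar f$ are bounded above and away from zero. At absorption, $V_\pm$ equals $F(0)$ if cooperators have fixated and $0$ otherwise. Initially $\mathbb E\,\omega\le\sqrt2$, so $\mathbb EV_\pm=(1+O(\varepsilon))F(m)$. Fatou's lemma gives both claims. ∎

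## 4. CFP on arbitrary isothermal graphs

The next lemma is the version of $r\ge2q-1$ that holds in every configuration. The ratios $U/m$ and $\Sigma/W$ play the roles of $q$ and $r$.

**Lemma 2.** *On every isothermal graph,*
$$\frac\tau2L\sum_{i\in A}g_i^2\ \ge\ \sum_{i\in A}(g_i^2-v_ig_i). \tag{S8}$$
*For $\Lambda\ge1$ and $\hat m=m+\Lambda\ell$, the function $R=\tau\big(\sum_{i\in A}g_i^2-U^2/\hat m\big)$ is tame, and*
$$\Sigma+LR\ge W\big[2U/\hat m-1-O(1/\ell)\big]. \tag{S9}$$

*Proof.* Let $\hat L$ generate the following Markov chain on pairs $(A,i)$ with $i\in A$. Every site other than $i$ is updated as in the voter model, and the pair jumps to $(A\cup\{j\},j)$ at rate $w_{ij}$. For any function $\psi$,
$$L\sum_{i\in A}\psi(A,i)=\sum_{i\in A}\hat L\psi(A,i). \tag{S10}$$
To check this, let $k$ reproduce onto $j\neq k$, turning $A$ into $A'$. The sum changes by
$$\sum_{i\in A\setminus\{j\}}[\psi(A',i)-\psi(A,i)]+\eta_k\,\psi(A\cup\{j\},j)-\eta_j\,\psi(A,j).$$
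Multiply by $w_{kj}$ and sum over $k\ne j$. The first term gives the updates away from the tagged site. By the symmetry of $w$, the other two give the jumps of the tag.

Since $Q$ has zero diagonal, $\hat Lg_i=[(\Delta Q+Q\Delta)(1-\eta)]_i$. The diagonal entry does not contribute, because $i\in A$. Equation (S2) therefore gives
$$\tau\hat Lg_i=g_i-v_i.$$
Every Markov generator satisfies $\hat L(g^2)\ge2g\hat Lg$. With (S10), this proves (S8).

On the region $0\le U\le m$, the function $U^2/\hat m$ has bounded first derivatives and second derivatives $O(1/\ell)$. A flip changes $U$ and $m$ by at most one. Hence $R$ is tame, and (S3) with $Lm=0$ gives
$$\frac\tau2L\frac{U^2}{\hat m}=\frac{U(U-W)}{\hat m}+O(W/\ell).$$
Subtract this from (S8), and use the Cauchy–Schwarz inequality $\sum_{i\in A}g_i^2\ge U^2/\hat m$. The result is
$$LR\ge-2\sum_{i\in A}v_ig_i+2UW/\hat m-O(W/\ell).$$
Adding (S4) proves (S9). ∎

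*Proof of Theorem 1.* Choose $\rho_1\in(0,1/2]$ with $\kappa_0-\beta\rho_1>\theta_0$, and let $\chi(t)=(1-t/\rho_1)_+$. Take
$$\gamma=\frac{2+(\theta-1)\chi(y)}{m+\Lambda\ell}+\frac{(\theta_0-1)\chi(x)}{N-m+\Lambda\ell}.$$
This satisfies (S5), because $N\ge\ell$. By (S9) and $U\le\min(m,N-m)$,
$$\Xi+LR\ge W\Big[\kappa_x-1-(\theta-1)\chi(y)-(\theta_0-1)\chi(x)-\frac{\theta+\theta_0}{\Lambda}-O(1/\ell)\Big].$$
At most one of $\chi(x)$ and $\chi(y)$ is nonzero. The first four terms in the bracket therefore sum to at least
$$\min(\kappa-\theta,\ \kappa_0-\beta\rho_1-\theta_0)>0.$$
Fix $\Lambda$ large. For small $\sigma$, Lemma 1 gives $\phi_{\mathsf C}\le2F(m)/F(0)$.

Replacing $\chi$ by $1$ changes $\gamma$ by $O(1/N)$. Up to normalization and bounded factors, $p$ is therefore
$$(y+X^{-1})^{-\theta-1}(x+X^{-1})^{\theta_0-1}.$$
With this normalization, treating $y\le1/2$ and $y\ge1/2$ separately gives
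$$F(m)\le KNx\,(x+X^{-1})^{\theta_0-1}(y+X^{-1})^{-\theta}.$$
Integrating over $0\le y\le1/(2X)$ gives $F(0)\ge NX^\theta/K$. The ratio is (2). ∎

## 5. CFP on homogeneous graphs

Assume that the graph is homogeneous with gap $\Gamma$. Since $W=\eta^{T}(I-w)\eta$ and $\|\eta-y\|_2^2=B$, we have $\Gamma B\le W\le2B$. Also $B(1-4t/N)\le P_tB\le B$.

Put $\Sigma'=\Sigma+\frac12LU=\frac12(L_+-L_-)U$. Then
$$W=\frac12\sum_{i,j}w_{ij}(\eta_i-\eta_j)^2,\qquad \Sigma'=\frac12\sum_{i,j,k}w_{ij}Q_{ik}(\eta_i-\eta_j)^2(1-2\eta_k). \tag{S11}$$

**Lemma 3.** *Let $0\le2T\le\sqrt N$ and $\alpha_T=e^{-2\Gamma T}+N^{-1/2}$. Up to errors $O(\alpha_TB)$, with constants independent of $T$,*
$$P_{2T}W=qB,\qquad P_{2T}U=qB,\qquad P_{2T}\Sigma'=qr(1-2y)B.$$

*Proof.* Voter-model duality [15] states that the types at given sites at time $t$ are distributed as the initial types at the time-$t$ positions of coalescing lineages started from those sites. Apply it to (S11), giving the starting sites the weights $w_{ij}/N$ or $w_{ij}Q_{ik}/N$. These weights are invariant under the symmetries and have total mass at most one. By transitivity, each lineage is uniformly distributed conditionally on any invariant event.

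Two lineages merge at time $t$ at a mean rate of at most
$$2(e^{t\Delta}we^{t\Delta})_{ij}\le2(N^{-1}+e^{-2\Gamma t}).$$
A merger during $[T,\sqrt N]$ therefore has probability $O(\alpha_T)$.

Now let the lineages that are distinct at time $T$ continue independently until time $2T$. This changes the outcome only on an invariant event of probability $O(\alpha_T)$. The polynomials in (S11) are bounded in absolute value by both $\eta_i+\eta_j$ and $2-\eta_i-\eta_j$. The resulting error is thus $O(\alpha_TN\min(x,y))=O(\alpha_TB)$.

Given the positions at time $T$, the modified expectation is a polynomial in the values of $\bar\eta=e^{T\Delta}\eta$ at the distinct positions. It is affine in each value, and its coefficients depend only on which lineages have merged. Expand it about $\bar\eta=y$.

- The linear terms have mean zero, by conditional uniformity.
- The higher terms contribute $O(\|\bar\eta-y\|_2^2)=O(e^{-2\Gamma T}B)$.
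- For $W$, the constant term is $2xy$ if the two lineages are distinct, and zero otherwise.
- For $\Sigma'$, the constant term is $2xy(1-2y)$ if all three are distinct. It is zero otherwise, because $(\eta_i-\eta_j)^2(1-2\eta_i)=\eta_j-\eta_i$.

The total weights of distinct pairs and triples at time $T$ are $q+O(\alpha_T)$ and $qr+O(\alpha_T)$. This proves the claims for $W$ and $\Sigma'$. The claim for $U$ follows from $U=\tau^{-1}\int_0^\infty e^{-t/\tau}P_tW\,dt$ and the bounds on $P_tB$. ∎

Taking $2T=\sqrt N$ and using $W\ge\Gamma B$ shows that $q\ge\Gamma/2$ for small $\sigma$. Also $0\le r\le1$, because $\bar Q_i\le1$ and a distinct triple contains a distinct pair.

*Proof of Theorem 2(i) and (ii).* For a small $\delta_1>0$, take
$$\gamma=\frac{\kappa_x+r(1-2y)\mp\delta_1}{qB+\ell},$$
which satisfies (S5). Then $\Xi+\frac12LU=\pm\delta_1W+Z$, where
$$Z=\Sigma'-r(1-2y)W-\gamma W(U-qB)$$
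is tame. We show that $P_{2T}Z$ is small compared with $B$.

Suppose that one flip changes $\Phi$ by $O(1)$. The martingale $(P_{2T-t}\Phi)(A_t)$ has jumps $O(1)$ at total rate $2W$. Hence $\Phi(A_{2T})$ has variance $O(TB)$ in the voter model. Applied to $m$ and $W$, this gives
$$P_{2T}[(1-2y)W]=(1-2y)P_{2T}W+O(TB/N).$$
Next, $\gamma W=O(1)$ and $(\gamma W)^2=O(B/\ell)$. Split $U-qB$ at time $2T$ into its mean and its fluctuation. Lemma 3 bounds the mean, and the Cauchy–Schwarz inequality handles the fluctuation:
$$P_{2T}[\gamma W(U-qB)]=O\big(\alpha_TB+\sqrt{B/\ell}\,\sqrt{TB}\big).$$
Combining these estimates with Lemma 3 and $B\le W/\Gamma$, we get
$$|P_{2T}Z|\le K\big(\alpha_T+\sqrt{T/\ell}\big)W,$$
with $K$ independent of $T$.

Fix $T$ large and then take $\sigma$ small, so that the right side is at most $\delta_1W/2$. The function $R=U/2+\int_0^{2T}P_tZ\,dt$ is tame and satisfies
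$$\Xi+LR=\pm\delta_1W+P_{2T}Z.$$
Lemma 1 now gives an upper bound for the upper sign and a lower bound for the lower sign.

It remains to evaluate $F$. Put $\tilde a=a\mp\delta_1/q$ and $\tilde a'=a'\mp\delta_1/q$. Up to $O(1/N)$, the function $\gamma$ equals $(1+\tilde a)/(m+\ell/q)$ for $y\le1/2$, and $(\tilde a'-1)/(N-m+\ell/q)$ for $y\ge1/2$. Up to normalization and bounded factors, $p$ is therefore
$$(y+X^{-1})^{-1-\tilde a}(x+X^{-1})^{\tilde a'-1}.$$
For $\lambda$ in a bounded range,
$$K^{-1}X^{\lambda_+}\le\int_0^\rho(t+X^{-1})^{-1-\lambda}\,dt\le KX^{\lambda_+}(1+\ln X).$$
Recall that $a+a'=(\kappa+\kappa_0)/q>0$. Up to factors of at most $KX^{\delta_1/q}(1+\ln X)$ in either direction, we find
$$F(0)\approx NX^{a_+},\qquad F(m)\approx NX^{(-a')_+}\ \ (\rho\le x\le1-\rho),\qquad F(N-1)\approx X^{1-a'}.$$
Now $a_+-(-a')_+=\Theta$ and $X/N=c^2\tau\sigma^2$. Taking $\delta_1$ small in terms of $\Gamma\delta$ gives (4) and (ii).

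If $a\le-\delta$, then $\tilde a\le-\delta/2$ and $\tilde a'\ge\delta/2$. In that case $F(0)\le KN$ and $F(m)\ge N/K$, so $\phi_{\mathsf C}\ge1/K$. ∎

*Proof of Theorem 2(iii).* Start the voter model from one defector, and let
$$\overline\Phi=N^{-1/2}\int_0^{\sqrt N}P_t\Phi(\{i\})\,dt.$$
Then $\overline m=1$, and $\overline{m^2}\le1+\sqrt N$ because $Lm^2=2W\le2m$. Moreover,
$$\overline{L\Phi}=O(N^{-1/2})\quad\text{whenever }\Phi=O(m). \tag{S12}$$
By Lemma 3 and (S12), up to errors $O(N^{-1/2})$,
$$\overline W=\overline U=q,\qquad \overline\Sigma=qr. \tag{S13}$$
Average (S8) and apply the Cauchy–Schwarz inequality. Up to the same errors,
$$\overline{\textstyle\sum_{i\in A}v_ig_i}\ \ge\ \overline{\textstyle\sum_{i\in A}g_i^2}\ \ge\ \overline U^{\,2}/\,\overline m=q^2.$$
By (S4), $qr\ge2q^2-q-O(N^{-1/2})$. Divide by $q\ge\Gamma/2$, and recall that $N\ge\ell$ is large. ∎

## 6. CFP in nested demes

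The graph (6) is homogeneous with gap $\nu M^{-d}$, independently of $N$. We first prove (7). In this section the constants in $O(\cdot)$ depend only on $\nu$, $d$ and $\tau$. The symbol $\simeq$ denotes equality up to $O(1/M)$ and terms that vanish as $N\to\infty$ at fixed $M$.

Define the functions of the site $y_k=\Pi_k\eta$ and $h_k=y_k(1-y_k)$, and write $\langle\psi\rangle=\overline{\sum_i\psi(i)}$. Since $y_{d+1}=m/N$ and $\overline{m^2}/N\to0$,
$$\langle h_{d+1}\rangle\simeq1,\qquad \langle h_ky_{d+1}\rangle\simeq0. \tag{S14}$$

In the row-sum norm, $w=\Pi_1+O(1/M)$. Since $\Pi_1^2=\Pi_1$ and its diagonal entries are $1/M$, the contraction in (S2) moves $\Pi_1$ by $O(1/M)$. Hence $Q=\Pi_1+O(1/M)$. Thus $v_i$ and $g_i$ both equal $1-y_1(i)+O(1/M)$, and $\bar Q_i=1-O(1/M)$. Equations (S4) and (S13) give
$$q\simeq\langle h_1\rangle,\qquad qr\simeq\langle h_1(1-2y_1)\rangle. \tag{S15}$$

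We compute these moments from three facts, valid for $1\le k\le d$.

- A flip changes $y_k$ by $\pm M^{-k}$ on the $M^k$ sites of one deme, and the total flip rate is at most $2m$.
- The flip rates, averaged over the smallest demes, equal $2h_1$ up to errors whose absolute values sum to $O(m/M)$.
- The drift $Ly_k=\sum_{j>k}\mu_j(y_j-y_k)$ equals $\nu M^{-k}(y_{k+1}-y_k)$ up to errors whose absolute values sum to $O(mM^{-k-1})$.

Let $\psi=1$, or $\psi=y_j$ with $k<j\le d$. Expanding in the increments, with sums taken over sites, gives
$$M^kL\sum y_k^2\psi=2\sum\big[\nu y_k(y_{k+1}-y_k)+h_1\big]\psi+O(m/M), \tag{S16}$$
$$M^kL\sum y_k^3=3\sum\big[\nu y_k^2(y_{k+1}-y_k)+2h_1y_k\big]+O(m/M). \tag{S17}$$
In (S16), the changes of $\psi=y_j$ contribute only $O(mM^{k-j})$. By (S12), the averages of both left sides are $\simeq0$.

*Second moments.* Both $\psi$ and $y_{k+1}$ are constant on the blocks of $\Pi_{k+1}$, so
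$$\sum y_k(y_{k+1}-y_k)\psi=\sum(h_k-h_{k+1})\psi.$$
Equation (S16) therefore gives $\nu\langle(h_{k+1}-h_k)\psi\rangle\simeq\langle h_1\psi\rangle$. Summing over levels, for $k\le j\le d+1$,
$$\nu\langle h_k\rangle\simeq(\nu+k-1)\langle h_1\rangle,\qquad \nu\langle h_ky_j\rangle\simeq(\nu+k-1)\langle h_1y_j\rangle. \tag{S18}$$
The case $j=d+1$ of the second relation follows from (S14). The first relation at $k=d+1$ gives $q\simeq\nu/(\nu+d)$.

*Third moments.* Substitute $y_k^2=y_k-h_k$ in (S17) and use (S18):
$$-\langle h_1\rangle-(\nu+k-1)\langle h_1(y_{k+1}-y_k)\rangle+2\langle h_1y_k\rangle\simeq0.$$
With $D_k=\langle h_1(1-2y_k)\rangle$, this reads
$$(\nu+k+1)D_k\simeq(\nu+k-1)D_{k+1}.$$
By (S14) and (S15), $D_{d+1}\simeq q$ and $D_1\simeq qr$. Hence
$$r\simeq\prod_{k=1}^d\frac{\nu+k-1}{\nu+k+1}=\frac{\nu(\nu+1)}{(\nu+d)(\nu+d+1)},$$
which proves (7).

*Proof of Theorem 3.* Take $\nu=d\sqrt\kappa/(1-\sqrt\kappa)$. The limit of $q$ in (7) is then $\sqrt\kappa$, and the limit of $r$ tends to $\kappa$ as $d\to\infty$. Choose $d$ large, then $M$ large, and then $\sigma_0$ small, which forces $N\ge\ell$ to be large. This makes $a=(\kappa+r-q)/q$ as close as desired to $2\sqrt\kappa-1$.

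Apply Theorem 2(i) with $\Gamma=\nu M^{-d}$. Since $\Theta\le a_+$, it gives the first line of (8). If $\kappa<1/4$, then $a$ is negative and bounded away from zero, which gives the second. ∎
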